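# Black-Box Optimality of Randomized Condition and Singular Value Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized estimators for the norms and singular values of $T^{-1}$, with $T$ triangular, use $T$ only to solve linear systems. Lower bounds for matrix-vector queries limit such methods, but they say nothing about algorithms that work on the entries of $T$. We show that, in the real number model, such algorithms obey the same basic restriction. An algorithm that is cheaper, by a fixed constant factor, than an $n\times n$ by $n\times\ell$ matrix product behaves on a suitable family of inputs as if it had made fewer than $\ell$ queries on each side. The part of a Gaussian test matrix that these queries miss remains exactly Gaussian. This gives lower bounds for all randomized arithmetic algorithms in terms of the border rank of rectangular matrix multiplication. The trade-off between oversampling and exception probability in Gu's analysis of randomized subspace iteration turns out to have the optimal cost exponent. So do the known randomized estimators for the Frobenius norm, the 1-norm and the max-norm.

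**key words:** condition estimation, randomized algorithms, singular values, matrix-vector queries, border rank.

## 1. Introduction

Once a matrix has been factored, estimating its condition number comes down to estimating the norm of an inverse that can be applied cheaply but is costly to form. The basic case is that of an $n\times n$ upper triangular matrix $T$. The estimators of Dixon [10], Hager [14] and Gu [13] all treat $T^{-1}$ as a black box that can be multiplied by vectors. In this paper we ask whether anything is gained by opening the box.

The following is Gu's randomized subspace iteration, applied to $T^{-1}$ with no power steps. We write $\sigma_k$ for the $k$-th largest singular value.

**Algorithm 1.1. Randomized Singular Value Estimator**

*Input:* $T$, and integers $k\ge1$, $p\ge0$ with $\ell=k+p<n$.
*Output:* an estimate of $\sigma_k(T^{-1})$.

1. Draw an $n\times\ell$ standard Gaussian matrix $\Omega$.
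2. Solve $TY=\Omega$ and compute an orthonormal basis $Q$ for the range of $Y$.
3. Solve $T^TZ=Q$ and return $\sigma_k(Z)$.

**Theorem 1.1** (Gu [13, Corollary 5.9]). *With exception probability at most $\Delta$,*
$$\frac{\sigma_k(T^{-1})}{\sqrt{1+\mathcal C_\Delta^2}}\le\sigma_k(Z)\le\sigma_k(T^{-1}),\qquad \mathcal C_\Delta=\frac{e\sqrt\ell}{p+1}\Big(\frac2\Delta\Big)^{\frac1{p+1}}\Big(\sqrt{n-k}+\sqrt\ell+\sqrt{2\log\tfrac2\Delta}\Big).$$

Gu suggests in [13, Section 5.3] that the exception probability reflects the complexity of the problem and is not a defect of the method. His evidence is the work of Demmel, Diament and Malajovich [8] on estimators that never fail. That evidence leaves open whether a different randomized algorithm could be far more reliable, or far more accurate, at the same cost.

To state our answer, let $s$ be a norm or a singular value. An algorithm *estimates $s$ within the factor $\theta$* if, for every $T$, its output lies in $[s(T^{-1})/\theta,\ s(T^{-1})]$ with probability at least $2/3$. It has *exception order $p+1$* if, for fixed $n$ and $\theta\to\infty$,
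$$\sup_T\ \mathbb P\big\{\text{output}\notin[s(T^{-1})/\theta,\ \theta s(T^{-1})]\big\}\le\theta^{-(p+1)+o(1)}.$$
Algorithm 1.1 has exception order $p+1$.

Let $R(n,\ell)$ be the border rank of multiplying an $n\times n$ matrix by an $n\times\lceil\ell\rceil$ matrix. The *cost* of an algorithm is its worst-case number of multiplications, divisions and square roots. Sections 2 and 3 give precise definitions.

**Theorem 1.2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge7$, $0<\varepsilon\le1$ and $\theta\ge1$. Any randomized algorithm that performs one of the tasks below for all $n\times n$ unit upper triangular $T$ has cost at least $c\,R(n,\ell)$.*

| | quantity | guarantee | $\ell$ |
|---|---|---|---|
| (a) | $\sigma_k(T^{-1})$ | exception order $p+1$, where $k+p\le n/7$ | $k+p$ |
| (b) | $\sigma_k(T^{-1})$ | any factor $\theta$, where $k\le n/7$ | $k$ |
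| (c) | $\Vert T^{-1}\Vert_F$ | factor $1+\varepsilon$ | $\min(n,\varepsilon^{-1})$ |
| (d) | $\Vert T^{-1}\Vert_1$ | factor $1+\varepsilon$ | $\min(n/\log n,\varepsilon^{-2})$ |
| (e) | $\max_{i,j}\lvert (T^{-1})_{ij}\rvert$ | factor $\theta$ | $n/(\theta^2\log n)$ |
| (f) | any given norm of $T^{-1}$ | factor $1+\varepsilon$ | $\min(n,\varepsilon^{-1/2})$ |

Tasks (a)–(e) can be performed with a constant number of block solves. The blocks have $O(\ell)$ columns, up to logarithmic factors in (d) and (e). Let $\omega(a)$ be the exponent of multiplying an $n\times n$ matrix by an $n\times n^a$ matrix.

**Corollary 1.3.** *If $\ell=n^{a+o(1)}$ with $0\le a\le1$, then the least total number of operations for each of the tasks (a)–(e) is $n^{\omega(a)+o(1)}$.*

**Remark 1.1.** Like those of [8], these bounds are relative to another problem. They assume nothing about $\omega(a)$, and they say that a faster estimator would give faster matrix multiplication. They concern exact real arithmetic and worst-case inputs.

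Three consequences stand out.

- Each additional order of reliability costs as much as a constant fraction of an additional column in a matrix product, whatever the algorithm.
- The Hutch++ trace estimator [20] has the optimal cost exponent for the trace of the inverse of a positive definite matrix, even among algorithms that are handed the Cholesky factor.
- Even with randomization, computing $\|T^{-1}\|_1$ to relative accuracy $n^{-1/2}$ has the same exponent as inverting $T$. So does estimating the largest entry of $T^{-1}$ within a constant factor.

Earlier lower bounds are of two kinds. The first counts matrix-vector queries. It covers eigenvalues [4, 23], rank [25], traces [16, 20], linear systems [9] and low-rank approximation [27], and it does not apply once the entries are available.

The second kind compares a problem with matrix multiplication. Demmel, Diament and Malajovich [8] reduce the test $AB=0$ to guaranteed condition estimation, in the bit model and over the rational and algebraic numbers. Bennett et al. [2] give a barrier for deterministic product verification by linear tests. Chen [7] recently proved that deterministic verification of real matrix products has the exponent of multiplication. These results do not extend to randomized algorithms, which verify a product in $O(n^2)$ operations. Bürgisser's bounds [5] do allow randomization, but they concern membership in a hypersurface; see also Andrews [1] for determinantal conditions. Musco et al. [21] reduce triangle detection to the accurate approximation of spectral sums.

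Our main tool, Theorem 3.2, connects the two kinds of bound. It shows that every cheap arithmetic algorithm satisfies the Gaussian conditioning property on which many query lower bounds rest. We know of no earlier result of this type.

The proof borrows several classical ideas. Extracting a tensor from a truncated Taylor expansion of a computation goes back to Strassen [24], and it is combined with a limit in [5, 7]. The lines on which a degenerate gradient is constant were studied by Gordan and Noether [12]; see also de Bondt [3]. The use of input-dependent rotations that preserve Gaussian measure has a precedent in Üstünel and Zakai [26].

Section 2 describes the model and the upper bounds. Section 3 states Theorem 3.2, which is proved in Sections 4 and 5. Sections 6 and 7 apply it to singular values and to norms, and Section 8 lists open questions.

## 2. Algorithms

### 2.1. Arithmetic Algorithms

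A *deterministic algorithm* is a finite computation tree over $\mathbb R$ [6]. Its initial values are $1$ and the entries of $T$. Each inner node does one of three things:

1. It forms a linear combination of earlier values, with constant real coefficients.
2. It forms a product, a quotient or a square root of earlier values.
3. It branches on whether an earlier value is negative, zero or positive.

A leaf outputs one of the values. If an operation is undefined, the run stops with output $0$. The *cost* is the largest number of nodes of the second type on a path. Additions and comparisons are free, which only strengthens a lower bound.

A *randomized algorithm* of cost $L$ is a random tree of cost at most $L$, whose output is jointly measurable in the randomness and the input. Its random numbers appear as constants in the tree and may have any distribution.

### 2.2. Block Estimators

The upper bounds use known methods. Whenever one of them calls for $n$ or more columns, we invert $T$ instead.

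For (a) and (b) we use Algorithm 1.1. Its last step can be made finite by returning $(e_k/e_{k-1})^{1/2}$, where $e_j$ is the $j$-th elementary symmetric function of the eigenvalues of $Z^TZ$. This changes the estimate by a factor bounded in terms of $\ell$, and the $e_j$ can be computed with the exponent of matrix multiplication [17]. For (b), the result is rescaled by a constant.

For (c) we apply Hutch++ [20] to $T^{-T}T^{-1}$, with $O(1/\varepsilon)$ columns.

For (d) we solve $T^TY=\Omega$, where $\Omega$ has $O(\varepsilon^{-2}\log n)$ columns of independent Cauchy variables. The median absolute value in row $j$ of $Y$ estimates the 1-norm of column $j$ of $T^{-1}$ [15, 19].

For (e) we split the indices into $r$ nearly equal groups, and let column $j$ of $\Omega$ be standard Gaussian on group $j$ and zero elsewhere. Let $M$ be the max-norm of $T^{-1}$. Every entry of $T^{-1}\Omega$ is Gaussian with variance at most $\lceil n/r\rceil M^2$, and one has variance at least $M^2$. The largest entry, rescaled, therefore estimates $M$ within $O(\sqrt{(n/r)\log n})$.

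A block solve by recursive halving consists, for $b=2,4,8,\dots$, of $b/2$ products of shape $(n/b)\times(n/b)\times\ell$. A product of shape $n\times n\times\ell$ contains $b$ independent products of that shape. By Schönhage's inequality for direct sums of equal tensors [22], each level has exponent at most $\omega(a)$. This gives the upper bounds in Corollary 1.3.

## 3. Setup

We write $\langle X,Y\rangle=\operatorname{trace}(X^TY)$, and $P_{\mathcal X}$ for the orthogonal projector onto a subspace $\mathcal X$.

A real trilinear form $t$ has *border rank* at most $r$ if some $t+O(\tau)$ is a sum of $r$ products of three linear forms, one in each argument, whose coefficients are real formal Laurent series in $\tau$. Thus $R(m,r)$ is the border rank of $\operatorname{trace}(XYZ)$ for factors of sizes $r\times m$, $m\times m$ and $m\times r$. It is monotone in both arguments, and splitting into blocks gives
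$$R(n,\ell)\le\lceil n/m\rceil^2\,\lceil\ell/r\rceil\,R(m,r).\tag{3.1}$$
Bini's theorem [6, Chapter 15] gives $R(n,n^a)\ge n^{\omega(a)}$. The lower bounds in Corollary 1.3 therefore follow from Theorem 1.2.

The next lemma is standard in the study of matrix spaces of bounded rank [11].

**Lemma 3.1.** *Let $\Gamma(t)$ be a smooth curve of matrices of rank at most $r$, with $\operatorname{rank}\Gamma(0)=r$. If $\Gamma(0)^TZ=0$ and $Z\,\Gamma(0)^T=0$, then $\langle\Gamma'(0),Z\rangle=0$.*

**Proof of Lemma 3.1:** Partition the matrices in the singular vector bases of $\Gamma(0)$. Only the trailing block of $Z$ is nonzero, and $\Gamma_{22}=\Gamma_{21}\Gamma_{11}^{-1}\Gamma_{12}=O(t^2)$. **Q.E.D.**

We now describe the test matrices. Let $m=\lfloor n/7\rfloor$ and $1\le N\le m$. Let $w=(A,B,C)$ consist of matrices of sizes $N\times3m$, $3m\times2m$ and $2m\times N$, and let $E$ be $N\times N$. For $\delta>0$ put
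$$T_\delta=\begin{pmatrix}I&-\delta^{-2}A&0&\delta^{-6}(ABC-\delta E)\\&I&-\delta^{-2}B&0\\&&I&-\delta^{-2}C\\&&&I\end{pmatrix},\tag{3.2}$$
padded with an identity block to order $n$. The $(1,4)$ block of $T_\delta^{-1}$ is $\delta^{-5}E$, and all other blocks are $O(\delta^{-4})$. Hence, for a norm or singular value $s$,
$$\lim_{\delta\to0}\delta^5s(T_\delta^{-1})=s(E),\tag{3.3}$$
where $E$ on the right is padded with zeros. We call
$$\eta(E)=\lim_{\delta\to0}\delta^5\cdot(\text{output on }T_\delta)\in[-\infty,\infty]$$
the *limit output* of an algorithm.

**Definition 3.1.** A *$\rho$-query partition* consists of an open set $\mathcal W\subseteq\mathbb R^{N\times N}$ of full measure, and of subspaces $\mathcal X(E),\mathcal Y(E)\subseteq\mathbb R^N$ of dimension at most $\rho$ whose projectors depend continuously on $E\in\mathcal W$. Write
$$\Pi_EZ=(I-P_{\mathcal X(E)})\,Z\,(I-P_{\mathcal Y(E)}),$$
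and call the affine space $E+\operatorname{range}\Pi_E$ the *cell* of $E$. We require two properties.

- **(P1)** Every cell lies in $\mathcal W$, and $\mathcal X$ and $\mathcal Y$ are constant on it.
- **(P2)** If $E$ is standard Gaussian then, conditionally on its cell, $\Pi_EE$ is standard Gaussian in $\operatorname{range}\Pi_E$.

The cell of $E$ consists of all matrices that give the same answers as $E$ to the queries $E^Tx$ for $x\in\mathcal X$ and $Ey$ for $y\in\mathcal Y$. Property (P2) is the familiar fact that adaptive queries leave the rest of a Gaussian matrix Gaussian [4, 23].

**Theorem 3.2** (Black Box Theorem). *Consider a deterministic algorithm of cost $L$, and let*
$$\rho=\max\{r\in\{0,\dots,m\}:\ R(m,r)\le6L\}.\tag{3.4}$$
*For almost every $w$ there is a $\rho$-query partition such that the limit output exists on $\mathcal W$ and is constant on each cell.*

**Remark 3.1.** Constancy on large affine spaces would not be enough by itself. The vector $y=E^{-1}b$ is the same for all invertible matrices that agree with $E$ on the single query $Ey$, but that query cannot be chosen without knowing the answer. Property (P2) is what makes the cells usable in lower bounds.

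**Remark 3.2.** The proof uses only that the inputs are affine functions of $A$, $B$, $C$ and $ABC-\delta E$, with Laurent polynomials in $\delta$ as coefficients. It therefore applies to other implicit matrices, such as a product of three given dense matrices.

## 4. Deterministic Analysis

We fix a deterministic algorithm of cost $L$. We first expand its values in powers of $\delta$. We then show that the leading coefficients have gradients of low rank, and build the cells from these gradients.

### 4.1. Leading Coefficients

A *series on* an open set $U$ of pairs $(w,E)$ is a formal Laurent series in $\tau=\delta^{1/2^L}$ whose coefficients are real analytic functions on $U$.

**Lemma 4.1.** *Almost all pairs $(w,E)$ are covered by countably many disjoint connected open sets $U$ with the following properties.*

1. *There is one path that the algorithm follows on $T_\delta$ for each $(w,E)\in U$ and all sufficiently small $\delta$. The values on this path are given by series on $U$, which converge at each point for small $\delta$.*
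2. *Let $f_1,\dots,f_J$ be the nonzero series among these, in order of creation, and let $\delta^{v_j}h_j$ be the leading term of $f_j$. Then $h_j$ has no zero in $U$.*
3. *Put $g_j=|h_j|^{-1/2}$. There are polynomials $p_j$ such that $|h_j|=p_j(w,E,g_1,\dots,g_{j-1})$ on $U$. Moreover, $U$ is a connected component of the open set $\mathcal D$ on which the recursion $g_j=p_j(w,E,g_1,\dots,g_{j-1})^{-1/2}$ meets only positive values of the $p_j$.*

**Proof of Lemma 4.1:** We descend the tree, starting with the whole space and treating the initial values one at a time. We maintain in addition that all coefficients of $f_j$ are polynomials in $w,E,g_1,\dots,g_{j-1}$.

This additional property is clear for initial values, linear combinations and products. To divide by $f_i$ or take its square root, write $f_i=\delta^{v_i}h_i(1+u)$ and expand $(1+u)^{-1}$ or $(1+u)^{1/2}$. The property persists because $1/h_i=\pm g_i^2$ and $|h_i|^{1/2}=|h_i|g_i$. All these operations preserve pointwise convergence for small $\delta$.

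When a new nonzero series $f_j$ appears, its leading coefficient is a nonzero analytic function on the current connected set. We delete its zero set, which is null, and continue separately on each component of the remainder. On such a component $h_j$ has one sign, which determines $p_j$. This component is also a component of the set obtained by adding the condition $p_j>0$ to the earlier ones.

For small $\delta$, the sign of $f_j$ is the sign of $h_j$, and a zero series has the value zero. So the outcome of each branch, and whether each operation is defined, is the same throughout the current set. **Q.E.D.**

### 4.2. The Rank of the Gradients

**Lemma 4.2.** *Let $h$ be a real linear combination of $h_1,\dots,h_J$. Then the $N\times N$ matrix $\nabla_Eh$ has rank at most $\rho$ everywhere in $U$.*

**Proof of Lemma 4.2:** Fix a point $(A,B,C,E)\in U$. Since $N\le m$, we can choose a $2m\times m$ matrix $S_2$ and then a $3m\times m$ matrix $S_1$, both with orthonormal columns, such that
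$$S_2^TC=0,\qquad AS_1=0,\qquad S_1^TBS_2=0.\tag{4.1}$$
Let $X,Y,Z$ be real matrices of sizes $N\times m$, $m\times m$ and $m\times N$. Let $\mathbb K$ be the field of real formal Laurent series in $\tau$, and let $\alpha,\beta,\gamma$ be commuting symbols with $\alpha^2=\beta^2=\gamma^2=0$. Substitute
$$\widehat A=A+\alpha XS_1^T,\quad\widehat B=B+\beta S_1YS_2^T,\quad\widehat C=C+\gamma S_2Z,\quad\widehat E=E+\alpha\beta\gamma\,\delta^{-1}XYZ$$
into a series $f$ on $U$, using Taylor's formula in each coefficient. The result is
$$\widehat f=f(\widehat A,\widehat B,\widehat C,E)+\alpha\beta\gamma\,\delta^{-1}\langle\nabla_Ef,XYZ\rangle.\tag{4.2}$$
The map $f\mapsto\widehat f$ is $\mathbb K$-linear and multiplicative. Denote the coefficients of $1,\alpha,\dots,\alpha\beta\gamma$ in $\widehat f$ by $f_\emptyset,f_\alpha,\dots,f_{\alpha\beta\gamma}$. Then $f_\alpha$ is a linear form in $X$ over $\mathbb K$, $f_{\alpha\beta}$ is a bilinear form in $(X,Y)$, and so on.

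By (4.1), the terms in $\alpha\beta$, $\beta\gamma$ and $\alpha\gamma$ of $\widehat A\widehat B\widehat C$ vanish. Its term in $\alpha\beta\gamma$ is $XYZ$, which cancels in $\widehat A\widehat B\widehat C-\delta\widehat E$. Hence *the entries of $T_\delta$ have no bilinear or trilinear coefficients.*

Each costed node imposes a relation $c=ab$ among three values. The new value is $c$ for a product, $a$ for a quotient, and $a=b$ for a square root. We may ignore square roots of the zero series. The relation gives
$$c_{\alpha\beta}=a_\emptyset b_{\alpha\beta}+b_\emptyset a_{\alpha\beta}+a_\alpha b_\beta+b_\alpha a_\beta,$$
two similar identities for $\beta\gamma$ and $\alpha\gamma$, and
$$c_{\alpha\beta\gamma}=a_\emptyset b_{\alpha\beta\gamma}+b_\emptyset a_{\alpha\beta\gamma}+a_\alpha b_{\beta\gamma}+a_\beta b_{\alpha\gamma}+a_\gamma b_{\alpha\beta}+b_\alpha a_{\beta\gamma}+b_\beta a_{\alpha\gamma}+b_\gamma a_{\alpha\beta}.$$
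For a quotient or a square root, these identities can be solved for the coefficients of $a$, because $b_\emptyset\ne0$ by Lemma 4.1.

List the six products $a_\alpha b_\beta,\ b_\alpha a_\beta,\dots$ for each costed node. There are at most $6L$ in all. By induction along the path, every bilinear coefficient of every value is a $\mathbb K$-linear combination of the listed products. By a second induction, every trilinear coefficient is a sum of the listed products, each multiplied by some linear form in the remaining argument. Consequently, if $F$ is any $\mathbb K$-linear combination of values, then $F_{\alpha\beta\gamma}$ is a sum of at most $6L$ products of three linear forms.

Given $h=\sum_j\lambda_jh_j$, take $F=\sum_j\lambda_j\delta^{-v_j}f_j=h+O(\tau)$. The first term in (4.2) then contains no negative power of $\tau$, so
$$\delta F_{\alpha\beta\gamma}=\langle\nabla_Eh,XYZ\rangle+O(\tau).$$
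Suppose $\nabla_Eh=V_1V_2^T$, where both factors have full column rank $r$. The form on the right is $\operatorname{trace}\big((V_1^TX)\,Y\,(ZV_2)\big)$, and $V_1^TX$ and $ZV_2$ range over all $r\times m$ and $m\times r$ matrices. Therefore $R(m,r)\le6L$, and $r\le\rho$. **Q.E.D.**

### 4.3. The Cells

**Lemma 4.3.** *For almost every $w$ there are $\mathcal W,\mathcal X,\mathcal Y$ as in Definition 3.1 that satisfy (P1), such that $\eta$ exists and is constant on cells. For every fixed matrix $Z$, the map $E\mapsto E+\Pi_EZ$ is a volume-preserving bijection of $\mathcal W$.*

**Proof of Lemma 4.3:** By Fubini's theorem, for almost every $w$ the slices $\{E:(w,E)\in U\}$ cover almost all $E$. Fix such a $w$, and let $W$ be a connected component of one slice. It suffices to carry out the construction on an open subset of full measure in each $W$.

Call a function on $W$ *tame* if it is a polynomial in $E,g_1,\dots,g_J$. Each $h_j$ is tame. Since $\partial g_j=-\frac12g_j^3\,\partial|h_j|$, induction on $j$ shows that derivatives of tame functions are tame. We shall use the following observation.

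($*$) *If all $h_j$ are constant on a line segment in $W$, then the whole line lies in $W$. All $h_j$ are constant on the line, and every tame function is a polynomial along it.*

To see this, let $\bar g_j$ be the value of $g_j$ on the segment. The polynomial identities $p_j(w,E,\bar g_1,\dots,\bar g_{j-1})=\bar g_j^{-2}$ extend from the segment to the line. Thus the line lies in $\mathcal D$, with $g_j=\bar g_j$ on it. Being connected, it lies in $U$ and hence in $W$. This proves ($*$).

*The subspaces.* Let $r$ be the largest rank of $\nabla h(E)$ over all $E\in W$ and all real linear combinations $h$ of the $h_j$. By Lemma 4.2, $r\le\rho$. Fix an $h$ that attains $r$, and put $\Gamma=\nabla h$. By analyticity, the open set $W'=\{E\in W:\operatorname{rank}\Gamma(E)=r\}$ has full measure in $W$. For $E\in W'$, let $\mathcal X(E)$ and $\mathcal Y(E)$ be the column space and the row space of $\Gamma(E)$.

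Let $Z\in\operatorname{range}\Pi_E$. Lemma 3.1, applied to the curve $\Gamma(E)+t\nabla h_j(E)$, gives
$$\langle\nabla h_j(E),Z\rangle=0\quad\text{for all }j.\tag{4.3}$$
Applied to $\Gamma(E+tH)$, it gives $\langle D\Gamma(E)H,Z\rangle=0$ for every $H$. The Hessian $D\Gamma(E)$ is symmetric, so
$$D\Gamma(E)Z=0.\tag{4.4}$$

*Property (P1).* Let $E_0\in W'$ and $Z\in\operatorname{range}\Pi_{E_0}$. The projector $\Pi_E$ is a smooth function of the rank-$r$ matrix $\Gamma(E)$. So we can solve $E'(t)=\Pi_{E(t)}Z$, $E(0)=E_0$, for small $t$. By (4.4), $\Gamma$ is constant along the solution. Then so is $\Pi$, and hence $E(t)=E_0+tZ$.

By (4.3), all $h_j$ are constant on this segment, so ($*$) applies. The entries of $\Gamma$ are polynomials along the line and constant on a segment, hence constant on the line. The entire cell of $E_0$ therefore lies in $W'$, and $\Gamma$ and all $h_j$ are constant on it. This proves (P1).

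The output on $U$ is either zero or some $f_j$. In the latter case $\eta$ equals $0$, $h_j$ or $\operatorname{sign}(h_j)\cdot\infty$, according to the sign of $v_j+5$. So $\eta$ is constant on cells.

*Volume.* Now let $Z$ be arbitrary and put $\Phi_t(E)=E+t\,\Pi_EZ$. By (P1), $\Phi_t$ is a smooth bijection of $W'$ with inverse $\Phi_{-t}$. The chain rule gives
$$\det D\Phi_{-t}\big(\Phi_t(E)\big)\cdot\det D\Phi_t(E)=1.\tag{4.5}$$
Fix $E$. The second factor is a polynomial in $t$.

The first factor is also a polynomial in $t$. Indeed, the derivative of $\Pi$ at any point is obtained from $D\Gamma$ by a linear map that depends only on the value of $\Gamma$. Along the line $t\mapsto\Phi_t(E)$ that value is constant, and $D\Gamma$ is a polynomial by ($*$).

Two polynomials whose product is $1$ are constant. Setting $t=0$ shows that $\det D\Phi_t(E)=1$ for all $t$. **Q.E.D.**

## 5. Statistical Analysis

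### 5.1. The Unseen Block Is Gaussian

**Proof of Theorem 3.2:** Only (P2) remains. On $\mathcal W\times\mathbb R^{N\times N}$ define the shears
$$\Psi_1(E,Z)=(E+\Pi_EZ,\ Z),\qquad\Psi_2(E,Z)=(E,\ Z-\Pi_EE).$$
Both are volume-preserving bijections. For $\Psi_1$ this follows from Lemma 4.3, and $\Psi_2$ is a translation for each fixed $E$. Neither changes the cell of $E$.

Write $e=\Pi_EE$ and $z=\Pi_EZ$. The composition $\Psi_1\Psi_2\Psi_1$ acts on these components by
$$(e,z)\mapsto(e+z,\ z)\mapsto(e+z,\ -e)\mapsto(z,\ -e),$$
and it fixes the complementary components. It thus preserves $\|E\|_F^2+\|Z\|_F^2$ as well as volume, so it preserves the standard Gaussian measure.

Let $E$ and $Z$ be independent standard Gaussian matrices. We have shown that $\widetilde E=E-\Pi_EE+\Pi_EZ$ is standard Gaussian. It has the same cell as $E$, and $\Pi_{\widetilde E}\widetilde E=\Pi_EZ$ is standard Gaussian conditionally on that cell. This is (P2). **Q.E.D.**

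### 5.2. Statistical Tools

From now on we consider a randomized algorithm of cost $L$, with $\rho$ as in (3.4). By (3.1) and $n\le13m$, each part of Theorem 1.2 follows once we show
$$\rho\ge c'\ell\quad\text{for an absolute constant }c'>0.\tag{5.1}$$

We draw the tree, a standard Gaussian $w$, and a matrix $E$ with a density, all independently. Inequalities about cells are proved for a fixed tree and a fixed $w$, and are then averaged.

The limit output inherits the guarantee of the algorithm. Suppose that, for every $T$, the output lies outside $[a\,s(T^{-1}),\ b\,s(T^{-1})]$ with probability at most $\Delta$. If $\eta(E)\notin[a\,s(E),\ b\,s(E)]$, then by (3.3) the algorithm fails on $T_\delta$ for all small $\delta$. Fatou's lemma gives
$$\mathbb P\{\eta(E)\notin[a\,s(E),\ b\,s(E)]\}\le\Delta.\tag{5.2}$$

Below, $G$ is an $N\times N$ standard Gaussian matrix and $\Pi^\perp=I-\Pi$. For unit vectors $x$ and $y$ we have
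$$\|\Pi^\perp(xy^T)\|_F^2\le\|P_{\mathcal X}x\|_2^2+\|P_{\mathcal Y}y\|_2^2.\tag{5.3}$$

**Lemma 5.1.** *Fix a $\rho$-query partition.*

1. *If $E$ has density $f$, then conditionally on its cell it has a density proportional to $f$ on that cell.*
2. *The law of the cell of $M+H+G$ has the following density with respect to the law of the cell of $E=M+G$:*
$$\Lambda_H=\exp\Big(\langle\Pi_E^\perp H,\,E-M\rangle-\tfrac12\|\Pi_E^\perp H\|_F^2\Big).$$

**Proof of Lemma 5.1:** Part 1 holds for the Gaussian density by (P2), and hence for every density by Bayes' rule. In particular, $\Pi_E(E-M)$ is conditionally standard Gaussian when $E=M+G$. Averaging the full likelihood ratio $\exp(\langle H,E-M\rangle-\frac12\|H\|_F^2)$ over this component gives part 2. **Q.E.D.**

**Lemma 5.2.** *Let $(x_j)$ and $(y_j)$ be orthonormal bases of $\mathbb R^N$, let $i$ be a uniformly random index, and put*
$$E_0=M+G,\qquad E_1=M+\mu x_iy_i^T+G.$$
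*Suppose that, for some $b$, each of the events $s(E_0)\le b$ and $s(E_1)>\theta b$ has probability at least $0.99$. If the algorithm estimates $s$ within the factor $\theta$, then $\rho\ge N/(6\mu^2)$.*

**Proof of Lemma 5.2:** For $E=E_0$ and fixed $H$, both $\langle H,G\rangle$ and $\langle\Pi_EH,G\rangle$ have mean zero. Hence
$$\mathbb E(-\log\Lambda_H)=\tfrac12\,\mathbb E\|\Pi_E^\perp H\|_F^2.$$
By (5.3), $\sum_j\|\Pi^\perp(x_jy_j^T)\|_F^2\le2\rho$. By convexity, the relative entropy of the cell of $E_0$ with respect to the cell of $E_1$ is at most $\rho\mu^2/N$. Pinsker's inequality gives
$$\mathbb P\{\eta(E_0)\le b\}-\mathbb P\{\eta(E_1)\le b\}\le\sqrt{\rho\mu^2/(2N)}.$$
By (5.2), the left side exceeds $0.3$. **Q.E.D.**

Taking $M=0$ and $\mu$ large shows that $\rho\ge1$ for any algorithm that estimates a norm within any factor.

## 6. Singular Values and Exception Probabilities

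We now prove parts (a) and (b) of Theorem 1.2. They show that the rank $k$ and the oversampling $p$ in Algorithm 1.1 must both be paid for.

**Theorem 6.1.**

1. *If $k\le m$ and the algorithm estimates $\sigma_k$ within some factor, then $\rho\ge k/2$.*
2. *If $k+p\le m$ and the algorithm has exception order $p+1$ for $\sigma_k$, then $\rho\ge\max\big(k/2,(p+1)/4\big)>(k+p)/6$.*

**Remark 6.1.** A rank-revealing approximation in the sense of [13, Section 6] has its $k$-th singular value within a polynomial factor of the true one. Part 1 therefore applies to any algorithm that computes such an approximation to $T^{-1}$ and reports that singular value.

**Remark 6.2.** An estimator of $\|T^{-1}\|_2$ that never errs by more than a fixed factor has every exception order. So the guaranteed estimators of [8] correspond to the endpoint $k=1$, $p=m-1$.

**Proof of Theorem 6.1:** *Part 1.* Take $N=k$ and suppose $2\rho<k$.

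First let $E$ be standard Gaussian. The subspace $\mathcal X+E\mathcal Y$ is determined by the cell and has dimension less than $k$. Choose a unit vector $x$ orthogonal to it, as a measurable function of the cell. Then $x^TE=x^T(\Pi_EE)$. By (P2), conditionally on the cell and on $(I-xx^T)E$, this row is a centered Gaussian vector. Since $\det E$ is linear in this row, it is conditionally a centered normal variable. Its standard deviation $\kappa$ is positive almost surely, because $\det E\ne0$ almost surely.

Now give $E$ the density proportional to
$$|\det E|^{\nu-1}e^{-\|E\|_F^2/2},\qquad0<\nu\le1.$$
Under the same conditioning, $z=|\det E|/\kappa$ has density proportional to $z^{\nu-1}e^{-z^2/2}$. The normalizing integral is at least $e^{-1/2}/\nu$, so the density of $\log z$ is at most $2\nu$. As $\eta$ is constant on cells,
$$\mathbb P\big\{\eta/t\le|\det E|\le t\eta\big\}\le4\nu\log t\qquad(t\ge1).\tag{6.1}$$

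Next we compare $|\det E|$ with $\sigma_k(E)$. Their ratio is $\sigma_1(E)\cdots\sigma_{k-1}(E)$. We claim that it lies in an interval $[1/t_0,t_0]$ with probability at least $2/3$, where $t_0$ does not depend on $\nu$. This is trivial for $k=1$.

For $k>1$, let $F$ consist of the first $k-1$ rows of $E$, and let $V=\det(FF^T)^{1/2}$. Relative to the Gaussian law, $F$ has density proportional to $V^{\nu-1}$. This density is at most a constant times $1+V^{-1}$, uniformly in $\nu$. The bound is integrable, because for Gaussian $F$ the volume $V$ is a product of independent $\chi_k,\dots,\chi_2$ variables. So $\sigma_{k-1}(E)\ge\sigma_{k-1}(F)$ is bounded below in probability, uniformly in $\nu$. By homogeneity, $\|E\|_F^2$ is a $\chi^2$ variable with at most $k^2$ degrees of freedom. The claim follows.

By (6.1), $\eta$ is within a factor $\theta$ of $\sigma_k(E)$, on either side, with probability at most $\frac13+4\nu\log(\theta t_0)$. For small $\nu$ this contradicts (5.2).

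*Part 2.* The argument just given shows that $\rho\ge k/2$. Suppose $4\rho<p+1$, and take $N=k+p$. Let $M=\mu\operatorname{diag}(I_{k-1},0)$ with $\mu$ large. Let $u$ and $v$ be independent uniformly distributed unit vectors supported on the last $p+1$ coordinates. Put
$$E_0=M+G,\qquad E_1=M+\mu uv^T+G.$$
Then $\sigma_k(E_0)\le\|G\|_2$ and $\sigma_k(E_1)\ge\mu-\|G\|_2$.

The matrix $H=\mu uv^T$ has a symmetric distribution, and
$$\tfrac12(\Lambda_H+\Lambda_{-H})\ge\exp\big(-\tfrac12\|\Pi^\perp H\|_F^2\big).$$
So, by (5.3), on every cell we have
$$\mathbb E_{u,v}\Lambda_H\ge e^{-1}\,\mathbb P\{\|P_{\mathcal X}u\|_2\le1/\mu\}\;\mathbb P\{\|P_{\mathcal Y}v\|_2\le1/\mu\}\ge c_p\,\mu^{-2\rho}.$$
Here $c_p>0$ depends only on $p$. The last step holds because $\|P_{\mathcal X}u\|_2$ is at most the length of the projection of $u$ onto some $\rho$-dimensional subspace of $\mathbb R^{p+1}$, and $\rho\le p$. Lemma 5.1 now gives
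$$\mathbb P\{\eta(E_1)\le\sqrt\mu\}\ge c_p\,\mu^{-2\rho}\;\mathbb P\{\eta(E_0)\le\sqrt\mu\}.\tag{6.2}$$

Apply (5.2) with the two-sided factor $\theta=\sqrt\mu/\log\mu$, and let $\mu\to\infty$. The probability on the right of (6.2) tends to $1$. The one on the left is at most
$$\theta^{-(p+1)+o(1)}+\mathbb P\{\|G\|_2>\mu/2\}=\mu^{-(p+1)/2+o(1)}.$$
Hence $2\rho\ge(p+1)/2$, a contradiction. **Q.E.D.**

## 7. Condition Number Estimation

It remains to prove (5.1) for parts (c)–(f). Since $\rho\ge1$, we may ignore cases in which $\ell$ is bounded by an absolute constant. The argument for (c) is of the kind used for query algorithms in [16].

**Proof of Theorem 1.2(c):** Let $N=\min(m,\lfloor1/(60\varepsilon)\rfloor)$, which we may assume is at least $3$. Let $E$ be standard Gaussian, and suppose $\rho\le N/2$.

By (P2), conditionally on the cell, $\|E\|_F^2$ is a constant plus a $\chi^2$ variable with $d\ge N^2/4$ degrees of freedom. Its conditional density is therefore at most $d^{-1/2}\le2/N$.

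By Markov's inequality, $\|E\|_F>2N$ has probability at most $1/4$. Outside this event, success requires $\eta\le2N$ and $\|E\|_F^2\in[\eta^2,(1+\varepsilon)^2\eta^2]$. This interval has length at most $12\varepsilon N^2$. The probability of success is thus at most $\frac14+24\varepsilon N<\frac23$, contrary to (5.2). Hence $\rho>N/2$. **Q.E.D.**

**Proof of Theorem 1.2(d):** Let $N$ be a power of two with $m/2<N\le m$, and let $M$ be an $N\times N$ Hadamard matrix with entries $\pm1$. Put
$$\beta=4\sqrt{\log2N},\qquad\nu=3\varepsilon+5\beta/\sqrt N.$$
We use Lemma 5.2 with $y_j$ the coordinate vectors, $x_j=My_j/\sqrt N$ and $\mu=\nu\sqrt N$. In $E_1$, one column of $M$ is thus multiplied by $1+\nu$.

Let $\phi(t)=\mathbb E|t+g|$, where $g$ is standard normal. Then $\phi(1)\le\sqrt2$, and $\phi'(t)=\mathbb P\{|g|\le t\}\ge\frac23$ for $t\ge1$.

The 1-norm of a column is a $\sqrt N$-Lipschitz function of that column. By Gaussian concentration, with probability at least $0.99$ all column norms are within $\beta\sqrt N$ of their means. In that case
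$$\|E_0\|_1\le b:=N\phi(1)+\beta\sqrt N,\qquad\|E_1\|_1\ge N\phi(1)+\tfrac23\nu N-\beta\sqrt N>(1+\varepsilon)b.$$
Lemma 5.2 gives $\rho\ge1/(6\nu^2)$, which is at least a constant times $\min(\varepsilon^{-2},n/\log n)$. **Q.E.D.**

**Proof of Theorem 1.2(e):** Let $N=m$ and $\beta=4\sqrt{\log2N}$. With probability at least $0.99$, all entries of $G$ are at most $\beta$ in absolute value. Apply Lemma 5.2 with $M=0$, the coordinate bases, $b=\beta$ and $\mu=3\theta\beta$. It gives $\rho\ge N/(54\theta^2\beta^2)$. **Q.E.D.**

**Proof of Theorem 1.2(f):** Let $N=\min(m,\lfloor(5\varepsilon)^{-1/2}\rfloor)$, which we may assume is positive, and suppose $\rho\le N/10$. The given norm induces a norm on the $N\times N$ block. Let $E$ be uniformly distributed in its unit ball $\mathcal B$, so that $\mathbb P\{\|E\|\le t\}=t^{N^2}$ for $0\le t\le1$.

Fix a cell. Its dimension is $d\ge0.81N^2$. Let $K_t$ be its intersection with $t\mathcal B$, and let $K$ be the parallel section of $\mathcal B$ through the origin. Then
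$$K\supseteq\tfrac12(K_1-K_1),\qquad K_1\supseteq K_t+(1-t)K.$$
By the Brunn–Minkowski inequality, the first inclusion gives $\operatorname{vol}K\ge\operatorname{vol}K_1$. The second then gives $\operatorname{vol}K_t\le t^d\operatorname{vol}K_1$. By Lemma 5.1, the conditional distribution function $F$ of $\|E\|$ on the cell satisfies $F(t)\le t^{0.81N^2}$.

Define $a$ by $a^{0.81N^2}=\frac12$, and put $b=a/(1+\varepsilon)$. Success means $\eta\le\|E\|\le(1+\varepsilon)\eta$. If $\eta>b$, its conditional probability is at most $1-F(b)$. If $\eta\le b$, that probability is at most $F(a)\le\frac12\le1-F(b)$. Averaging over cells, the probability of success is at most
$$1-b^{N^2}\le1-2^{-1/0.81}e^{-1/5}<\tfrac23.$$
This contradicts (5.2), so $\rho>N/10$. **Q.E.D.**

**Remark 7.1.** Part (f) shows that computing any norm of $T^{-1}$ to relative accuracy $n^{-2}$ is at least as hard as matrix multiplication. For the 2-norm and larger $\varepsilon$ we do not have a matching upper bound. The Lanczos method uses $O(\varepsilon^{-1/2}\log n)$ solves, but they are sequential and cannot be combined into one block.

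## 8. Conclusions and Future Work

On the matrices (3.2), the limit output of an arithmetic algorithm depends only on a few matrix-vector products with the hidden matrix, and the rest of a Gaussian hidden matrix stays Gaussian. The number of products is the number of columns that the algorithm could afford in a matrix multiplication. This determines the cost exponents of randomized estimation for singular values and for the Frobenius norm, the 1-norm and the max-norm. It also confirms, in a quantitative form, Gu's suggestion that the exception probability is inherent in the problem.

Two questions remain. First, we have not shown that the cells can be found by a sequential algorithm with $O(\rho)$ queries. Our theorem transfers the query lower bounds that follow from (P2), and such a simulation would also transfer those that argue one query at a time.

Second, our hard matrices become arbitrarily ill-conditioned as $\delta\to0$. This is to be expected in a model where one real number can hold many short ones [18]. Bounds for moderately conditioned matrices in floating point arithmetic would need a different argument.
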